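\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Initially:}}
\renewcommand{\algorithmicensure}{\textbf{In round $t$ of epoch $i$:}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Anc}{Anc}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\title{Linear-Time Asymptotic Consensus\\ in Rooted Dynamic Networks of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that fast convergence to consensus in synchronous rooted dynamic networks requires no knowledge of the number~$n$ of processes.
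Let the initial values lie in $[0,1]$, and let $\ell=\lceil\log_2(1/\varepsilon)\rceil$.
The amortized midpoint algorithm of Charron-Bost, F\"ugger, and Nowak brings all values within~$\varepsilon$ in $(n-1)\ell$ rounds, provided that every process knows~$n$.
Our \emph{adaptive midpoint algorithm} does so in $(n-1)(\ell+10\log_2\ell+O(1))$ rounds without any bound on~$n$.
It is anonymous, and its messages consist of two reals and one integer.
We then construct a full-information algorithm whose asymptotic contraction rate, in every rooted network model, equals the best rate of any algorithm designed for that model.
The same technique shows that an estimate of~$n$ can be used with no loss when it is correct, and with an additive loss of $O(n^2)$ rounds when it is too small.
Finally, we prove that without knowledge of~$n$ the bound $(n-1)\ell$ cannot be met, for all $n$ and~$\ell$, up to an additive term~$o(n)$.
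When no bound on~$n$ is given, our results concern convergence, since anonymous processes then cannot decide.
\end{abstract}

\section{Introduction}

In the \emph{approximate consensus} problem, processes start with values in $[0,1]$ and must decide on values that are at most~$\varepsilon$ apart and lie in the range of the initial ones.
In its non-terminating form, \emph{asymptotic consensus}, their values must converge to a common limit in that range.
We consider both problems in synchronous networks whose directed links may change in every round.
Throughout, $0<\varepsilon\leq 1/2$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} showed that approximate consensus is solvable in a network model exactly when all of its communication graphs are rooted.
In~\cite{CFN16} they introduced the \emph{amortized midpoint algorithm}, in which processes relay extreme values for $n-1$ rounds and then move to the midpoint.
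Their main theorem says that it achieves $\varepsilon$-agreement in $(n-1)\ell$ rounds.
F\"ugger, Nowak, and Schwarz~\cite{FNS21} later proved that, for $n\geq4$ and arbitrary rooted graphs, no algorithm has a contraction rate below $2^{-1/(n-2)}$.

The bound of~\cite{CFN16} is thus nearly tight, but it has a strong hypothesis: even to converge, processes need a common upper bound on~$n$, and the running time is proportional to that bound.
If they use an estimate $N<n$, the guarantee of~\cite[Theorem~11]{CFN16} deteriorates exponentially in~$n/N$.
One can avoid the hypothesis by letting the $k$-th relay phase last~$k$ rounds.
This gives a convergence time of $O((n+\ell)^2)$, but the number of rounds spent on each halving tends to infinity.

We remove the hypothesis and keep the contraction rate. Our results are the following.
\begin{enumerate}
\item The \emph{adaptive midpoint algorithm} has no parameter, and in every rooted network with $n\geq2$ processes its convergence time is at most
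\[
(n-1)\big(\ell+\lceil 10\log_2(\ell+32)\rceil\big)
\]
(Theorem~\ref{thm:main}).
This is $O(n\log\frac1\varepsilon)$, with the same leading term as when~$n$ is known.
The algorithm is anonymous and sends two reals and one integer per round.
The same bound holds with~$K$ in place of $n-1$ whenever all products of~$K$ consecutive graphs are nonsplit, where~$K$ is also unknown.

\item A single full-information algorithm has the \emph{optimal contraction rate in every rooted network model} (Theorem~\ref{thm:universal}).
It is given neither~$n$ nor the model, and it is compared with algorithms that are given both.
Its rate is therefore never worse than that of the amortized midpoint algorithm, and is better in every model where some algorithm does better.
This statement is asymptotic, and we make no claim of efficiency for this algorithm.

\item Given an estimate $N\geq2$, a full-information algorithm converges in $(N-1)\ell$ rounds if $n\leq N$, exactly as in~\cite{CFN16}, and in $(n-1)(\ell+2(n-N)+1)$ rounds if $n>N$ (Theorem~\ref{thm:estimate}).

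\item Ignorance of~$n$ has a cost.
If one algorithm converges in $(n-1)(\ell+a)$ rounds in all rooted networks, for all $n$ and~$\ell$, then $a\geq(\sqrt5-1)/2$ (Theorem~\ref{thm:lower}).
We leave open whether some constant~$a$ can be achieved.
\end{enumerate}

Slowing down when an estimate proves too optimistic is a classical idea, familiar from partial synchrony and failure detection~\cite{DLS88,CT96}.
In connected anonymous dynamic networks, it takes the form of guessing the size and spreading an alarm when the guess fails~\cite{KM20,BDV26}.
In a rooted network, however, a process that detects a failure may never be heard by anybody.
Processes with different estimates may coexist forever, and the main difficulty is to make them contract together without losing anything in the rate.

Without knowledge of~$n$, Di~Luna and Viglietta~\cite{DV22} compute exact averages in linear time, but their networks are connected and undirected.
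The MinMax algorithms of Charron-Bost and Moran~\cite{CM21} work in rooted networks of unknown size, but their stabilization time can be arbitrarily large.
Multidimensional successors of the midpoint algorithm~\cite{CFN16b,FN18,AMS26} handle rooted networks by relay phases of $n-1$ rounds, and so also rely on knowing~$n$.
To our knowledge, no bound of the form $O(n\log\frac1\varepsilon)$ was available for rooted networks of unknown size.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:adaptive} presents and analyzes the adaptive midpoint algorithm, and Section~\ref{sec:rates} constructs the algorithm with optimal rates.
Section~\ref{sec:resiliency} treats non-rooted rounds and wrong estimates.
The lower bounds are in Section~\ref{sec:lower}.

\section{Asymptotic consensus and uniform algorithms}\label{sec:model}

We use the model of~\cite{CFN16}.
The processes $[n]=\{1,\dots,n\}$ start simultaneously and operate in rounds $t=1,2,\dots$; \emph{time}~$t$ is the end of round~$t$.
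The \emph{communication graph} $G(t)$ is a directed graph on~$[n]$ with all self-loops.
In round~$t$, process~$p$ receives the set of messages broadcast by its incoming neighbors $\In_p(t)$ and changes state deterministically.
Processes are anonymous, and they can count rounds.
An execution is determined by the initial values and by the \emph{communication pattern} $(G(t))_{t\geq1}$.

\subsection{Network models}

A \emph{network model} is a non-empty set of communication graphs on some~$[n]$.
We identify it with the set of all patterns formed from its graphs.
A graph is \emph{rooted} if some node has a path to every node, and a model is rooted if all its graphs are.
We write~$\cR_n$ for the model of all rooted graphs on~$[n]$.

The product $G\circ H$ contains $(p,q)$ if $(p,r)\in G$ and $(r,q)\in H$ for some~$r$.
A graph is \emph{nonsplit} if every two nodes share an incoming neighbor.
Let~$\cP_K$ be the set of patterns, on any number of processes, in which every product of~$K$ consecutive graphs is nonsplit.

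\begin{prop}[\cite{CFN15}]\label{prop:product}
For $n\geq2$, every pattern of~$\cR_n$ belongs to~$\cP_{n-1}$.
\end{prop}

\subsection{Convergence time and contraction rate}

Process~$p$ has an output variable~$x_p$, whose initial value $x_p(0)\in[0,1]$ is its input.
We set $\delta(x)=\max_p x_p-\min_p x_p$.
An \emph{algorithm for} a set~$\cP$ of patterns must be \emph{valid}: with every pattern of~$\cP$, all outputs stay in the range of the inputs.
Its code may depend on~$\cP$.
An algorithm is \emph{uniform} if the same code is used for all~$n$ and all models.

The \emph{error} of an algorithm~$\cA$ at time~$t$ is
\[
e_\cA(\cP,t)=\sup\,\lvert x_p(s)-x_q(s')\rvert ,
\]
where the supremum ranges over all executions with a pattern in~$\cP$, all processes $p,q$, and all times $s,s'\geq t$.
If the error tends to~$0$, then~$\cA$ solves asymptotic consensus.
Its \emph{convergence time} and its \emph{contraction rate} are
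\[
T_\cA(\cP,\varepsilon)=\min\{t\mid e_\cA(\cP,t)\leq\varepsilon\}
\qquad\text{and}\qquad
\rho_\cA(\cP)=\limsup_{t\to\infty}e_\cA(\cP,t)^{1/t}.
\]
Processes that decide on their outputs at any times from $T_\cA(\cP,\varepsilon)$ on achieve $\varepsilon$-agreement.
Conversely, an algorithm that achieves $\varepsilon$-agreement in~$t$ rounds yields one with convergence time at most~$t$: output the input before deciding, and the decision afterwards.

In this notation, the theorem that we improve reads as follows.

\begin{thm}[{\cite[Theorem~9 and Section~4]{CFN16}}]\label{thm:source}
Let $N\geq2$ and $n\leq N$.
With macro-rounds of $N-1$ rounds, the amortized midpoint algorithm has error at most $2^{-\lfloor t/(N-1)\rfloor}$ in~$\cR_n$ at time~$t$.
Its convergence time is thus at most $(N-1)\ell$.
\end{thm}

\section{Adaptive amortization}\label{sec:adaptive}

In our algorithm, each process has a \emph{gear}, which determines the length of its macro-rounds.
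Higher gears have shorter macro-rounds.
At the end of a macro-round, a process surrounds its value with an interval whose radius is the current \emph{tolerance} of its gear.
Processes relay the largest left endpoint~$L$ and the smallest right endpoint~$U$ that they hear of, as in the interval intersection method of Marzullo and Owicki~\cite{MO83}.
We allow $L>U$.
A process shifts down when $L-U$ exceeds its tolerance, or when it hears from a lower gear.

A process whose gear is too high may never notice it.
In that case its value hardly moves, and the larger tolerances of the lower gears absorb the small error it causes.

\subsection{Gears and tolerances}

For $i\geq0$, let $t_i=10\cdot2^i$.
\emph{Epoch}~$i$ consists of the rounds $t_i+1,\dots,t_{i+1}$, and its gears are $1,\dots,2^i$.
The tolerance of gear~$j$ at time $t\in[t_i,t_{i+1}]$ is
\[
\theta^i_j(t)=j^{10}\cdot2^{-\lfloor (j-1)t/2^i\rfloor}.
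\]
We omit the superscript when the epoch is clear.
A round~$t$ of the epoch is a \emph{tick} of gear~$j$ if $\theta_j(t)<\theta_j(t-1)$ or $t=t_{i+1}$.
The ticks cut the epoch into the \emph{macro-rounds of gear~$j$}, each of which ends with a tick.

\begin{lem}\label{lem:gears}
In every epoch~$i$, the following hold.
\begin{enumerate}[(a)]
\item We have $\theta_1(t)=1$ and $\theta_{j+1}(t)\leq\theta_j(t)$. If $j\geq2$, then $\theta_{j+1}(t)\leq\theta_j(t)/16$.
\item For $j\geq2$, the tolerance~$\theta_j$ is halved at every tick of gear~$j$ and is unchanged in the other rounds.
If moreover $(j-1)K\leq2^i$ for an integer~$K$, then every macro-round of gear~$j$ has at least~$K$ rounds.
\item We have $\theta^{i+1}_{2j}(t_{i+1})=\theta^i_j(t_{i+1})$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $t/2^i\geq10$, we have $\theta_{j+1}(t)/\theta_j(t)\leq\big(\frac{j+1}{2j}\big)^{10}$.
As $(3/4)^{10}<1/16$, this gives~(a).

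For $j\geq2$ we have $0<(j-1)/2^i<1$.
So the floor in the exponent increases, by one, exactly at the times $\lceil a2^i/(j-1)\rceil$ with~$a$ an integer.
Both $t_i$ and~$t_{i+1}$ have this form, and two such times differ by at least~$K$ if $2^i/(j-1)\geq K$.
This gives~(b).

Both sides of~(c) equal $j^{10}2^{-20(j-1)}$.
\end{proof}

\subsection{The adaptive midpoint algorithm}

The code is given in Algorithm~\ref{algo:adaptive}.
Nothing is done in the ten rounds before epoch~$0$.
We regard the doubling of gears as taking place between two epochs: time~$t_{i+1}$ refers to the state before doubling when we discuss epoch~$i$, and after doubling when we discuss epoch $i+1$.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\REQUIRE{}
\STATE $x_p\in[0,1]$; \ $g_p\gets1$; \ $L_p\gets x_p-1$; \ $U_p\gets x_p+1$
\ENSURE{}
\STATE broadcast $(g_p,L_p,U_p)$ and receive $(g_q,L_q,U_q)$ from all $q\in\In_p(t)$
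\STATE $g_p\gets\min_q g_q$; \ $L_p\gets\max_q L_q$; \ $U_p\gets\min_q U_q$ \hfill (merge)
\WHILE{$L_p-U_p>\theta^i_{g_p}(t-1)$}
  \STATE $g_p\gets g_p-1$
\ENDWHILE
\STATE $x_p\gets(L_p+U_p)/2$
\IF{$t$ is a tick of gear $g_p$}
  \STATE $L_p\gets x_p-\theta^i_{g_p}(t)$; \ $U_p\gets x_p+\theta^i_{g_p}(t)$ \hfill (reset)
\ENDIF
\IF{$t=t_{i+1}$}
  \STATE $g_p\gets2g_p$
\ENDIF
\end{algorithmic}
\caption{Adaptive midpoint algorithm}
\label{algo:adaptive}
\end{algorithm}

For the analysis only, we let each process \emph{hold} a set of intervals.
Initially and after each reset, $p$ holds the single interval $[L_p,U_p]$.
At a merge, it takes the union of the sets held by its incoming neighbors.
Thus~$L_p$ is always the largest left endpoint, and~$U_p$ the smallest right endpoint, of the intervals held by~$p$.
Let~$H(t)$ be the convex hull of the centers of all intervals held at time~$t$.

\begin{lem}\label{lem:basic}
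With any communication pattern, gears never drop below~$1$, and the following hold.
\begin{enumerate}[(a)]
\item The value~$x_p$ computed in round~$t$ lies between the centers of two intervals that~$p$ holds after the merge.
Hence $x_p(t)\in H(t)\subseteq H(t-1)$.
\item Let $t\geq t_0$, and let $\tau$ be the tolerance of the gear of~$p$ at time~$t$.
Every center~$z$ held by~$p$ at that time satisfies
\[
z-\tau\leq L_p\leq z+2\tau
\qquad\text{and}\qquad
z-2\tau\leq U_p\leq z+\tau .
\]
\end{enumerate}
\end{lem}

\begin{proof}
After the merge, let $[a-r,a+r]$ be an interval held by~$p$ with $L_p=a-r$.
Then $U_p\leq a+r$, and so $x_p\leq a$.
Symmetrically, $x_p\geq b$ for the center~$b$ of an interval with right endpoint~$U_p$.
This proves~(a).
By induction, all centers lie in $[0,1]$.
Hence $L_p-U_p\leq a-b\leq1=\theta_1$, and the loop stops at gear~$1$ at the latest.

For~(b), it suffices to show that all intervals held by~$p$ have radius at most~$\tau$ and that $L_p-U_p\leq\tau$.
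Both properties hold initially and after a reset, and doubling preserves them by Lemma~\ref{lem:gears}(c).
If~$p$ does not reset in round~$t$, then $\tau=\theta_{g_p}(t-1)$.
The loop then ensures the second property.
The first follows by induction from Lemma~\ref{lem:gears}(a), because~$g_p$ is at most the gear of each sender.
\end{proof}

In particular the algorithm is valid, and all outputs from time~$t$ on lie in~$H(t)$.

\subsection{Convergence time}

Fix an epoch and a gear $J\geq2$.
At a given time, call a process \emph{slow} if its gear is~$J$, and \emph{fast} if its gear is larger.
Let~$s$ be the start of the epoch or a tick of gear~$J$.
At time~$s$, a slow process~$p$ holds just one interval, with center~$x_p$ and radius $\theta_J(s)$.
We define
\[
\big(\lambda_p(s),\mu_p(s)\big)=
\begin{cases}
(L_p,\;U_p) & \text{if $p$ is slow,}\\
(\text{largest center held by $p$},\ \text{smallest center held by $p$}) & \text{if $p$ is fast.}
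\end{cases}
\]
The system is \emph{$J$-coherent} at time~$s$ if all gears are at least~$J$ and
\[
\lambda_p(s)-\mu_q(s)\leq\theta_J(s)\qquad\text{for all } p,q .
\]
All centers held by~$p$ lie between $\mu_p(s)-\theta_J(s)$ and $\lambda_p(s)+\theta_J(s)$.
So $J$-coherence bounds the length of~$H(s)$:
\begin{equation}\label{eq:hull}
\lvert H(s)\rvert\leq3\,\theta_J(s).
\end{equation}

The next lemma is the core of the analysis.
It shows that fast processes do not impair the halving at all.

\begin{lem}\label{lem:coherent}
Let $s+1,\dots,s'$ be a macro-round of gear $J\geq2$ such that $G(s+1)\circ\dots\circ G(s')$ is nonsplit.
If the system is $J$-coherent at time~$s$, then it is $J$-coherent at time~$s'$.
\end{lem}

\begin{proof}
Let $\theta=\theta_J(s)$, $\lambda=\max_p\lambda_p(s)$, and $\mu=\min_p\mu_p(s)$, so that $\lambda-\mu\leq\theta$.
The tolerance of gear~$J$ equals~$\theta$ up to time $s'-1$, and $\theta/2$ at time~$s'$.
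Slow processes reset only in round~$s'$.
Write $L'_p$ and~$U'_p$ for the values of $L_p$ and~$U_p$ just before this reset if~$p$ is slow at time~$s'$, and for their values at time~$s'$ otherwise.

We first claim that, from time~$s$ until the reset of the slow processes,
\begin{enumerate}[(i)]
\item $L_p\leq\lambda$ and $U_p\geq\mu$ for every~$p$;
\item all gears are at least~$J$;
\item all centers held by fast processes lie between $\mu$ and~$\lambda$.
\end{enumerate}
This is true at time~$s$.
A merge preserves~(i).
It follows that $L_p-U_p\leq\theta$ when the loop is executed, which preserves~(ii).
A process that remains fast has heard only from fast processes.
So the centers it receives, and by Lemma~\ref{lem:basic}(a) its new value~$x_p$, lie between $\mu$ and~$\lambda$.
Hence (i) and~(iii) hold whether or not it resets.
This proves the claim.

Now let $p$ and~$q$ be two processes, possibly equal.
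We must show that $\lambda_p(s')-\mu_q(s')\leq\theta/2$.
Since the product is nonsplit, there are a process~$r$ and a path $r=p_s,p_{s+1},\dots,p_{s'}=p$ with $p_{t-1}\in\In_{p_t}(t)$, as well as such a path from~$r$ to~$q$.
We distinguish two cases.

\begin{enumerate}
\item \emph{Process~$r$ is slow at time~$s$.}
Gears do not increase along a path, so by~(ii) both paths consist of slow processes.
No reset occurs on them before round~$s'$, and hence $U'_p\leq U_r(s)$ and $L'_q\geq L_r(s)$.
Together with~(i), this gives
\[
x_p(s')-x_q(s')\leq\frac{\lambda+U_r(s)}2-\frac{L_r(s)+\mu}2\leq\frac{\theta+2\theta}2 .
\]
Both processes reset with radius $\theta/2$.
Therefore $\lambda_p(s')-\mu_q(s')=x_p(s')-x_q(s')-\theta\leq\theta/2$.

\item \emph{Process~$r$ is fast at time~$s$.}
Let~$z$ be a center held by~$r$ at that time, so that $\mu\leq z\leq\lambda$.
Let $\Theta(t)=\sum_{j>J}\theta_j(t)$, where the sum ranges over the gears of the epoch.
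Each term is non-increasing in~$t$, and $\Theta(s)\leq\theta/15$ by Lemma~\ref{lem:gears}(a).

We follow the variable~$U$ along the path to~$p$.
A merge does not increase it.
A reset in a gear $j>J$ in round~$t$ increases it by
\[
\frac{L-U}2+\theta_j(t)\leq\frac{\theta_j(t-1)}2+\theta_j(t)
=2\big(\theta_j(t-1)-\theta_j(t)\big)\leq2\big(\Theta(t-1)-\Theta(t)\big),
\]
where we used the exit condition of the loop and Lemma~\ref{lem:gears}(b).
No other resets affect~$U'_p$.
Moreover $U_r(s)\leq z+\Theta(s)$ by Lemma~\ref{lem:basic}(b).
Summing over the path yields
\begin{equation}\label{eq:drift}
U'_p+2\Theta(s')\leq z+3\Theta(s)\leq z+\theta/5 .
\end{equation}
If~$p$ is fast at time~$s'$, then Lemma~\ref{lem:basic}(b) gives $\lambda_p(s')\leq U'_p+2\Theta(s')\leq z+\theta/5$.
If~$p$ is slow at time~$s'$, we use $L'_p\leq\lambda\leq\mu+\theta\leq z+\theta$ and~\eqref{eq:drift} to get
\[
\lambda_p(s')=\frac{L'_p+U'_p}2-\frac\theta2\leq z+\frac\theta{10}.
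\]
Thus $\lambda_p(s')\leq z+\theta/5$ in either case.
The symmetric argument for~$L$ along the path to~$q$ gives $\mu_q(s')\geq z-\theta/5$.
Hence $\lambda_p(s')-\mu_q(s')\leq2\theta/5\leq\theta/2$.
\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:main}
The adaptive midpoint algorithm~$\cA$ satisfies, for every integer $K\geq1$ and every $t\geq10$,
\[
e_\cA(\cP_K,t)\leq\Big(5\Big\lceil\frac t{10K}\Big\rceil\Big)^{10}\,2^{-\lfloor t/K\rfloor}
\qquad\text{and}\qquad
T_\cA(\cP_K,\varepsilon)\leq K\big(\ell+\lceil10\log_2(\ell+32)\rceil\big).
\]
In particular, these bounds hold with $K=n-1$ in every rooted network model with $n\geq2$ processes.
\end{thm}

\begin{proof}
Consider a pattern in~$\cP_K$, and let $J_i=\lceil2^i/K\rceil$.
Then~$J_i$ is a gear of epoch~$i$, $J_0=1$, and $J_{i+1}\in\{2J_i-1,2J_i\}$.
We claim that whenever $J_i\geq2$, the system is $J_i$-coherent at the start of epoch~$i$ and at every tick of gear~$J_i$ in that epoch.

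Since $(J_i-1)K<2^i$, the macro-rounds of gear~$J_i$ have at least~$K$ rounds.
Their products are nonsplit, because all graphs have self-loops.
By Lemma~\ref{lem:coherent}, coherence thus propagates through an epoch.
It remains to check it at the start of an epoch $i+1$ with $J_{i+1}\geq2$.
\begin{enumerate}
\item If $J_i=1$, then $J_{i+1}=2$.
All gears are at least~$2$ after doubling.
The tolerance of gear~$2$ is~$1$, and we have $\lambda_p\leq1$ and $\mu_q\geq0$.
\item If $J_i\geq2$ and $J_{i+1}=2J_i$, then slow processes remain slow and fast processes remain fast.
The tolerance is unchanged by Lemma~\ref{lem:gears}(c).
\item If $J_i\geq2$ and $J_{i+1}=2J_i-1$, then all processes are fast after doubling.
By~\eqref{eq:hull} and Lemma~\ref{lem:gears}(c) and~(a),
\[
\lambda_p-\mu_q\leq\lvert H(t_{i+1})\rvert\leq3\,\theta^{i+1}_{2J_i}(t_{i+1})\leq\theta^{i+1}_{2J_i-1}(t_{i+1}).
\]
\end{enumerate}
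This proves the claim.

Let $t_i\leq t\leq t_{i+1}$.
The hulls are nested and tolerances are constant between ticks, so~\eqref{eq:hull} gives $\lvert H(t)\rvert\leq3\,\theta^i_{J_i}(t)$.
This inequality also holds, trivially, when $J_i=1$.
From $10\leq t/2^i\leq20$ we get $J_i\leq\lceil t/(10K)\rceil$ and $(J_i-1)t/2^i\geq t/K-20$.
Since $3\cdot2^{20}\leq5^{10}$, the error bound follows.

Finally, let $m=\ell+\lceil10\log_2(\ell+32)\rceil$.
By concavity, $10\log_2(\ell+32)\leq50+\ell/2$, and so
\[
5\lceil m/10\rceil\leq(m+9)/2\leq\ell+32 .
\]
The error at time~$Km$ is therefore at most $(\ell+32)^{10}\,2^{-m}\leq2^{-\ell}\leq\varepsilon$.
The statement on rooted models follows from Proposition~\ref{prop:product}.
\end{proof}

\section{Views, extensions, and optimal contraction rates}\label{sec:rates}

Particular models may allow much better rates than $2^{-1/(n-1)}$.
In this section we construct a uniform algorithm that attains the best rate in each of them.
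It combines algorithms for different models by extending their outputs from one set of views to a larger one.

\subsection{Views and rules}

The facts in this subsection are adaptations of standard full-information arguments (see, e.g.,~\cite{HS06}).
The \emph{view} of~$p$ at time~$0$ is its input.
Its view at time~$t$ is the pair formed by its own view at time $t-1$ and the set of views at time $t-1$ of the processes in $\In_p(t)$.
The output of any algorithm is a function of the view, and a process can compute its view if all processes broadcast theirs.

We write~$|v|$ for the time of a view~$v$.
For $s\leq|v|$, the set $\Anc_s(v)$ of \emph{ancestors} of~$v$ consists of the views of time~$s$ nested in~$v$, with $\Anc_{|v|}(v)=\{v\}$.
In any execution in which~$p$ has view~$v$ at time~$t$, these are the views at time~$s$ of the incoming neighbors of~$p$ in $G(s+1)\circ\dots\circ G(t)$.

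A view or an execution is \emph{binary} if all its inputs are in $\{0,1\}$.
A binary view is \emph{$c$-unanimous} if all its inputs equal~$c$.
Such a view also occurs with the same pattern when every process has input~$c$, so validity forces the output~$c$ on it.
We write $V(\cN)$ for the set of views that occur in binary executions of a model~$\cN$.

Let~$W$ be a set of binary views that is closed under taking ancestors and contains all unanimous views.
A \emph{rule} on~$W$ is a map $f\colon W\to[0,1]$ that equals~$c$ on the $c$-unanimous views.

\begin{lem}\label{lem:threshold}
For every rule~$f$ there is an algorithm~$\cA_f$, valid with all patterns, that has the following property.
Fix a pattern, processes $p,q$, and times $s,s'$.
Suppose that, for all binary inputs, the view~$u$ of~$p$ at time~$s$ and the view~$v$ of~$q$ at time~$s'$ lie in the domain of~$f$ and satisfy $|f(u)-f(v)|\leq\eta$.
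Then $|x_p(s)-x_q(s')|\leq\eta\,\delta(x(0))$ for all inputs in $[0,1]$.
\end{lem}

\begin{proof}
Set $f=0$ outside its domain.
For a view~$v$ and $y\in[0,1]$, let~$v^y$ be obtained by replacing each input larger than~$y$ by~$1$, and each other input by~$0$.
This is the view of the same process in the execution whose inputs are replaced in the same way.
A process with view~$v$ outputs $\int_0^1f(v^y)\,dy$.
The integrand is a step function, equal to~$1$ below the smallest input and to~$0$ above the largest one.
This gives validity.
It also shows that two integrands differ only on an interval of length $\delta(x(0))$, where they differ by at most~$\eta$.
\end{proof}

For a model~$\cN$ and $m\geq1$, let $\alpha_\cN(m)$ be the least number~$\alpha$ for which some rule satisfies $|f(u)-f(v)|\leq\alpha$ whenever $u$ and~$v$ occur at time~$m$ in one binary execution of~$\cN$.
The minimum exists because only finitely many views are involved.

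\begin{prop}\label{prop:alpha}
For each $m\geq1$, some algorithm for~$\cN$ has error at most $\alpha_\cN(m)^{\lfloor t/m\rfloor}$ at every time~$t$.
The numbers $\alpha_\cN(m)^{1/m}$ converge to their infimum~$\rho^*(\cN)$, and every algorithm~$\cB$ for~$\cN$ satisfies $e_\cB(\cN,t)\geq\rho^*(\cN)^t$ for all $t\geq1$.
\end{prop}

\begin{proof}
Take a rule~$f$ that attains $\alpha_\cN(m)$.
Run~$\cA_f$ for~$m$ rounds, update the outputs only at the end, and restart from the new values.
By Lemma~\ref{lem:threshold}, the ranges are nested and shrink by the factor $\alpha_\cN(m)$ in each block.

The outputs of any algorithm~$\cB$ for~$\cN$ on $V(\cN)$ define a rule, so $e_\cB(\cN,t)\geq\alpha_\cN(t)$.
Applied to the algorithm just described, this gives $\alpha_\cN(t)\leq\alpha_\cN(m)^{\lfloor t/m\rfloor}$.
Hence $\limsup_t\alpha_\cN(t)^{1/t}\leq\alpha_\cN(m)^{1/m}$ for every~$m$, and the remaining claims follow.
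\end{proof}

\subsection{Extending a rule to a further model}

A rule~$f$ on~$W$ is \emph{$(C,\rho)$-stable} if
\[
|f(v)-f(w)|\leq C\rho^s\qquad\text{for all } v\in W,\ s\leq|v|,\text{ and } w\in\Anc_s(v).
\]
Such a rule is also $(C',\rho')$-stable for all $C'\geq C$ and $\rho'\geq\rho$.

\begin{lem}\label{lem:extension}
Let $0<\rho\leq1$ and $C,D\geq1$, and let $C'=2CD/\rho$.
Let~$f$ be a $(C,\rho)$-stable rule on~$W$, and let~$\cB$ be an algorithm for a model~$\cN$ with $e_\cB(\cN,t)\leq D\rho^t$ for all $t\geq0$.
Then~$f$ extends to a $(C',\rho)$-stable rule on $W\cup V(\cN)$ such that
\begin{equation}\label{eq:extension}
|f(u)-f(v)|\leq C'\rho^{\min(|u|,|v|)}
\end{equation}
whenever $u$ and~$v$ occur, at any times, in one binary execution of~$\cN$.
\end{lem}

\begin{proof}
Join two views $u,v\in V(\cN)$ by an edge of length $C'\rho^{\min(|u|,|v|)}$ if they occur in one binary execution of~$\cN$.
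Let~$d$ be the resulting shortest-path distance, which may be infinite.
We claim that
\begin{equation}\label{eq:lipschitz}
|f(u)-f(v)|\leq d(u,v)\qquad\text{for all } u,v\in W\cap V(\cN).
\end{equation}
Consider a path $u=u_0,u_1,\dots,u_k=v$ with $k\geq1$.
Let $\tau_h=\min(|u_{h-1}|,|u_h|)$ and $\tau=\min_h\tau_h$.
The length of the path is $C'\sum_h\rho^{\tau_h}$.
If $u$ and~$v$ have a common ancestor at time~$\tau$, then stability gives $|f(u)-f(v)|\leq2C\rho^\tau$, which is at most this length.

Otherwise, let $s\leq\tau$ be the least time at which $\Anc_s(u)$ and $\Anc_s(v)$ are disjoint.
Then
\begin{equation}\label{eq:close}
|f(u)-f(v)|\leq2C\rho^{s-1}.
\end{equation}
Indeed, this follows from stability if $s\geq1$, and from $2C/\rho\geq1$ if $s=0$.

To bound the length of the path from below, we start~$\cB$ at time~$s$ with new inputs.
Label each view of time~$s$ with~$0$ if it belongs to $\Anc_s(u)$, and with~$1$ otherwise.
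For a view~$w$ with $|w|\geq s$, let~$\bar w$ be the view of time $|w|-s$ obtained by replacing each nested view of time~$s$ by its label.
Suppose that~$w$ occurs in an execution with pattern $(G(t))_{t\geq1}$.
Then~$\bar w$ occurs in the execution with pattern $(G(s+t))_{t\geq1}$ in which the input of each process is the label of its view at time~$s$.
The shifted pattern again belongs to~$\cN$.

Let $g(w)$ be the output of~$\cB$ on~$\bar w$.
The view~$\bar u$ is $0$-unanimous and~$\bar v$ is $1$-unanimous, so $g(u)=0$ and $g(v)=1$.
The views $\bar u_{h-1}$ and~$\bar u_h$ occur in one execution of~$\cN$, at times at least $\tau_h-s$.
Therefore
\[
1\leq\sum_{h=1}^k|g(u_h)-g(u_{h-1})|\leq D\sum_{h=1}^k\rho^{\tau_h-s}.
\]
So the path has length at least $C'\rho^s/D=2C\rho^{s-1}$.
With~\eqref{eq:close}, this proves~\eqref{eq:lipschitz}.

We now apply McShane's extension formula~\cite{McS34}.
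For $v\in V(\cN)$, let
\[
F(v)=\min\Big\{1,\ \inf_{w\in W\cap V(\cN)}\big(f(w)+d(w,v)\big)\Big\}.
\]
The map~$F$ takes values in $[0,1]$ and agrees with~$f$ on $W\cap V(\cN)$ by~\eqref{eq:lipschitz}.
By the triangle inequality, it changes along an edge by at most the length of that edge.
Extending~$f$ by~$F$ thus gives a rule that satisfies~\eqref{eq:extension}.
This rule is $(C',\rho)$-stable: for $v\in W$ because $C'\geq C$, and for $v\in V(\cN)$ because~$v$ occurs in one execution with each of its ancestors.
\end{proof}

\subsection{A uniform algorithm with optimal rates}

\begin{thm}\label{thm:universal}
There is a uniform full-information algorithm~$\cU$ such that, for every rooted network model~$\cN$ on any number of processes and every algorithm~$\cB$ for~$\cN$,
\[
\rho_\cU(\cN)=\rho^*(\cN)\leq\rho_\cB(\cN).
\]
If $\rho^*(\cN)>0$, then $T_\cU(\cN,\varepsilon)\leq(1+o(1))\min_\cB T_\cB(\cN,\varepsilon)$ as $\varepsilon\to0$ with~$\cN$ fixed.
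\end{thm}

\begin{proof}
There are finitely many rooted models for each~$n$, so we can list all rooted models as $\cN_1,\cN_2,\dots$
Let
\[
\rho_{i,m}=\max\big\{\alpha_{\cN_i}(m)^{1/m},\,1/m\big\}.
\]
By Proposition~\ref{prop:alpha}, we have $\rho_{i,m}\to\rho^*(\cN_i)$ as $m\to\infty$, and some algorithm for~$\cN_i$ has error at most $D\rho_{i,m}^t$ with $D=\rho_{i,m}^{-(m-1)}$.

Fix~$m$, and start from the rule defined on the unanimous views only, which is $(1,\rho)$-stable for every $\rho>0$.
Apply Lemma~\ref{lem:extension} to the models $\cN_1,\dots,\cN_m$ in non-decreasing order of~$\rho_{i,m}$.
This order ensures that the stability hypothesis holds at each step.
Each step keeps the values already defined and multiplies the constant by $2\rho_{i,m}^{-m}\leq2m^m$.
Let $C_m=(2m^m)^m$.
Lemma~\ref{lem:threshold} then gives an algorithm~$\cU_m$, valid with all patterns, such that in every model~$\cN_i$ with $i\leq m$,
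\begin{equation}\label{eq:phase}
|x_p(s)-x_q(s')|\leq C_m\,\rho_{i,m}^t\,\delta(x(0))\qquad\text{for all } s,s'\geq t .
\end{equation}

The algorithm~$\cU$ works in phases.
In phase $m=1,2,\dots$, it runs~$\cU_m$ for~$m^3$ rounds, using the current outputs as inputs.
Fix~$i$, and let time~$t$ fall into a phase $M\geq i$.
Let~$r_m$ be the number of rounds of phase~$m$ completed by then.
By validity, all outputs of later phases lie in the range of the outputs at the end of phase~$M$.
So~\eqref{eq:phase} gives
\[
e_\cU(\cN_i,t)\leq\prod_{m=i}^MC_m\,\rho_{i,m}^{r_m}.
\]
We have $t=\Theta(M^4)$, whereas $\sum_{m\leq M}\log C_m=O(M^3\log M)=o(t)$.
Moreover, for any $\sigma>\rho^*(\cN_i)$, all but finitely many phases have $\rho_{i,m}\leq\sigma$.
Hence $\rho_\cU(\cN_i)\leq\rho^*(\cN_i)$.
Proposition~\ref{prop:alpha} gives the reverse inequality, for~$\cU$ and for every other algorithm.

For the last statement, write $\rho^*=\rho^*(\cN)$, and note that $\rho^*<1$ by Theorem~\ref{thm:source}.
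By Proposition~\ref{prop:alpha}, every algorithm for~$\cN$ needs at least $\log(1/\varepsilon)/\log(1/\rho^*)$ rounds.
Since $\rho_\cU(\cN)=\rho^*$, the algorithm~$\cU$ needs at most $1+o(1)$ times as many.
\end{proof}

The proof also applies to processes with identifiers $1,\dots,n$.
It suffices to include the identifier in each view of time~$0$ and to keep it when inputs or views are replaced.
The resulting algorithm is then optimal among algorithms that use identifiers.

\section{Resiliency}\label{sec:resiliency}

We first consider patterns in which some graphs are not rooted.
If every~$K$ consecutive graphs include $n-1$ rooted ones, then the pattern lies in~$\cP_K$, by Proposition~\ref{prop:product} and the presence of self-loops.
Theorem~\ref{thm:main} applies without any change to the algorithm.
For instance, suppose that every $n-1$ consecutive graphs include $N-1\geq1$ rooted ones, and let $L=\lceil\frac{n-1}{N-1}\rceil$.
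Then the convergence time is $O(Ln\ell)$, whereas~\cite[Theorem~11]{CFN16} gives $O(L2^Ln\ell)$ for the amortized midpoint algorithm.

Next, bounds on~$n$ are needed only for deciding, and they need not be common.
Suppose that, in a rooted model with $n\geq2$, each process~$p$ has its own bound $N_p\geq n$.
It may run Algorithm~\ref{algo:adaptive} and decide at time $(N_p-1)(\ell+\lceil10\log_2(\ell+32)\rceil)$.
By Theorem~\ref{thm:main}, this achieves $\varepsilon$-agreement.

Finally, a common estimate can be exploited fully even when it may be wrong.
The next theorem contains the time bound of Theorem~\ref{thm:source}, and its penalty for an underestimate is additive and independent of~$\varepsilon$.

\begin{thm}\label{thm:estimate}
For every $N\geq2$ there is a full-information algorithm~$\cA_N$, depending only on~$N$, such that
\[
T_{\cA_N}(\cR_n,\varepsilon)\leq
\begin{cases}
(N-1)\,\ell & \text{if } n\leq N,\\
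(n-1)\big(\ell+2(n-N)+1\big) & \text{if } n>N.
\end{cases}
\]
\end{thm}

\begin{proof}
For $n\geq2$, let $\sigma_n=2^{-1/(n-1)}$.
Let~$W$ consist of the unanimous views and the views in $V(\cR_n)$ for $n\leq N$.
On~$W$, let~$f$ be the output of the amortized midpoint algorithm with macro-rounds of $N-1$ rounds.
By Theorem~\ref{thm:source}, this rule is $(2,\sigma_N)$-stable.

Apply Lemma~\ref{lem:extension} successively to $\cR_{N+1},\cR_{N+2},\dots$
For~$\cR_n$, take $\rho=\sigma_n$, which increases with~$n$, and let~$\cB$ be the amortized midpoint algorithm with macro-rounds of $n-1$ rounds.
We may take $D=\sigma_n^{-(n-2)}$, so each step multiplies the constant by $2D/\sigma_n=4$.

Each rule extends the previous one, so their union is a rule.
Let~$\cA_N$ be the algorithm that Lemma~\ref{lem:threshold} associates with it.
Its error in~$\cR_n$ is at most $2^{-\lfloor t/(N-1)\rfloor}$ for $n\leq N$, and at most $2\cdot4^{n-N}\,2^{-t/(n-1)}$ for $n>N$.
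Both bounds follow.
\end{proof}

\section{Lower bounds for uniform algorithms}\label{sec:lower}

Let~$P_n$ be the directed path $1\to2\to\dots\to n$, with self-loops.
Let~$E_n$ be the execution with the constant pattern~$P_n$ in which process~$1$ has input~$0$ and all others have input~$1$.
In~$E_n$, the view of process~$1$ is always $0$-unanimous, and the view of process~$n$ is $1$-unanimous up to time $n-2$.

A standard indistinguishability argument explains why we measure convergence time.
Suppose that a uniform anonymous algorithm always decides.
When two processes with input~$1$ hear each other in every round, they decide~$1$ by some time~$t$.
Process $t+2$ has the same views in~$E_{t+2}$ up to time~$t$, so it also decides~$1$, while process~$1$ must decide~$0$.

Even for convergence, the bound of Theorem~\ref{thm:source} cannot be kept exactly.

\begin{thm}\label{thm:lower}
Let $a\geq0$.
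Suppose that a uniform algorithm~$\cA$ satisfies $T_\cA(\cR_n,2^{-\ell})\leq(n-1)(\ell+a)$ for $\ell\in\{1,2\}$ and all sufficiently large~$n$.
Then $a\geq(\sqrt5-1)/2$.
This holds even if processes have identifiers.
\end{thm}

\begin{proof}
For large~$n$, let $m=1+\lfloor(n-2)/(1+a)\rfloor$ and $t=n+m-3$.
Then $m<n$ and
\[
T_\cA(\cR_m,1/4)\leq(m-1)(2+a)\leq(m-1)+(n-2)=t .
\]
In~$E_m$, process~$1$ always outputs~$0$, and so $x_m(t)\leq1/4$.

Let~$E$ be the execution with~$n$ processes that coincides with~$E_n$ for $n-2$ rounds and afterwards uses the path $n\to1\to2\to\dots\to n-1$.
All its graphs are rooted.
The view of process~$n$ remains $1$-unanimous forever, so $x_n(t)=1$ in~$E$.

Process~$1$ has the same view in $E$ and~$E_m$ up to time $n-2$.
For $2\leq q\leq m$, the incoming neighbors of~$q$ are $q-1$ and~$q$ in every round of both executions.
By induction, $q$ has the same view in both up to time $n+q-3$.
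In particular, $x_m(t)\leq1/4$ in~$E$ as well.

Hence $e_\cA(\cR_n,t)\geq3/4$, and therefore
\[
(n-1)(1+a)\geq T_\cA(\cR_n,1/2)\geq t+1=(n-1)+\Big\lfloor\frac{n-2}{1+a}\Big\rfloor .
\]
Letting $n\to\infty$ gives $a(1+a)\geq1$, which is the claimed inequality.
\end{proof}

\end{document}
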